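# Smooth Holes: Sharp Rates for Testing a Bounded Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of Grünewälder, Gretton and Shawe-Taylor (2013) for the kernel sum rule and Bayes' rule assume that the target measure $\mathbb Q$ and the source measure $\mathbb P$ satisfy $\mathbb Q\le b\,\mathbb P$. These authors asked whether a search for target points that are orthogonal to the source sample can be made into a test of absolute continuity. We determine how well this idea works and how far it can be improved.

On the unit cube in $\mathbb R^d$, for $b\ge2$, we test $\mathbb Q\le b\,\mathbb P$ with no smoothness assumed under the null. Under the alternative, $\mathbb P$ has a density in a fixed, sufficiently large $s$-Hölder ball, and $\mathbb Q$ has a density with mass at least $\epsilon$ where the first one vanishes. Given $n$ source and $m$ target points, the smallest detectable $\epsilon$ is, up to constants,

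$$\min\Big\{1,\ \frac1m+\frac{\rho}{\log^{\kappa}(e+\min\{n,m\rho\})}\Big\},\qquad \rho=b\,n^{-\frac{s}{s+d}},\quad \kappa=\frac{s+2d}{s+d}.$$

For histogram kernels with a non-random bandwidth, the same formula is sharp with $\kappa=0$ for counting orthogonal points. It is sharp with $\kappa=s/(s+d)$ for tests that use the source embedding at the target points together with the target kernel matrix.

## 1. Motivation

A change of measure lets us compute expectations under one distribution with data from another. If $\mathbb Q$ has a Radon–Nikodým derivative $r$ with respect to $\mathbb P$, then $\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb P}(rf)$. Grünewälder, Gretton and Shawe-Taylor (2013) approximate transformations of this kind by operators on reproducing kernel Hilbert spaces (RKHSs). Their Theorems 4.1–4.3 bound the errors of the resulting sum rule and Bayes' rule. All three assume that $r$ exists and is bounded by a constant $b$.

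The assumption fails if the source has holes, that is, regions of $\mathbb P$-measure zero that carry target mass. In their Supplement C.1.1 the authors suggest a diagnostic: look for target points $y_i$ for which $k(y_i,\cdot)$ is orthogonal to $k(x_j,\cdot)$ for every source point $x_j$. They leave open whether a richer RKHS or a shrinking bandwidth turns this into a test. The difficulty is that a region with a small positive density also looks empty.

We answer the question for holes of Hölder densities. A shrinking bandwidth does give a test. Its level holds for every pair with $\mathbb Q\le b\,\mathbb P$, and it detects a singular mass of order $1/m+b\,n^{-s/(s+d)}$. We then determine, up to constants, how much better one can do. For $m=n$ and fixed $b$ the results are as follows, with histogram kernels in the first two rows.

| Information used by the test | Smallest detectable singular mass |
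|---|---|
| Number of orthogonal target points | $n^{-s/(s+d)}$ |
| Source embedding at the target points and target kernel matrix, at one bandwidth | $n^{-s/(s+d)}(\log n)^{-s/(s+d)}$ |
| Both samples in full | $n^{-s/(s+d)}(\log n)^{-(s+2d)/(s+d)}$ |

Each entry is both an upper and a lower bound. The last lower bound applies to all tests, so no choice of RKHS can beat it. For unequal sample sizes the gain over counting depends on the number of target points that can fall into sparse regions. It disappears when this number is bounded.

Flagging points that are far from a sample goes back at least to Devroye and Wise (1980). In causal inference a bounded density ratio is known as strict overlap. Lei et al. (2021) assess it with distribution-free guarantees, Oberst et al. (2020) describe regions of overlap, and Bruns-Smith and Feller (2022) measure overlap by the imbalance left after reweighting. Inouzhe Valdes (2026) certifies total-variation contamination with kernel witnesses, at a parametric rate under a separation condition. On finite alphabets, Liu and Oh (2019) estimate the related quantity $\sum_i(q_i-bp_i)_+$. We know of no earlier minimax rate for the problem studied here.

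Our methods build on the estimation of non-smooth functionals. Unbiased estimation of polynomials, screening with a split sample, and lower bounds by moment matching come from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Jiao et al. (2015). The use of Chebyshev polynomials to separate zero from small probabilities is due to Wu and Yang (2019).

The closest work on smooth densities concerns entropy estimation. Apart from a parametric term, Han et al. (2020) obtain the rate in our second row over Lipschitz balls with $s\le2$. Over Hölder balls their Theorem 7 gives a lower bound with the rate in our third row, and their upper bound does not match it (see also Jiao, Gao and Han, 2018).

Three further ingredients give matching bounds in our problem. We spread a polynomial over many bandwidths. We subtract a penalty, which keeps the test valid for arbitrary, even atomic, null distributions. In the lower bound we hide the hypothesis in the position of $\mathbb Q$ relative to $\mathbb P$, so that only cells containing a target point are informative.

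The main text explains the constructions, and the supplement contains the proofs. These need only elementary probability and standard facts about Chebyshev polynomials.

## 2. Testing a Change of Measure

We first fix the hypotheses and the classes of tests, and then state the rates.

### 2.1. A Natural Pair of Hypotheses

Let $X=[0,1)^d$ and $s>0$, and let $r$ now denote the largest integer strictly below $s$. Write $\mathcal C^s(\Lambda)$ for the probability densities that are $r$ times continuously differentiable on the closed cube and satisfy

$$|\partial^a p(x)-\partial^a p(x')|\le\Lambda\|x-x'\|_\infty^{s-r}\qquad\text{for all }|a|=r.$$

We observe independent i.i.d. samples $x_1,\dots,x_n$ from $\mathbb P$ and $y_1,\dots,y_m$ from $\mathbb Q$. The hypotheses are:

- $H_0(b)$: $\mathbb P$ and $\mathbb Q$ are any Borel probability measures on $X$ with $\mathbb Q\le b\,\mathbb P$.
- $H_1(\epsilon)$: $\mathbb P$ has a density $p\in\mathcal C^s(\Lambda)$, $\mathbb Q$ has an arbitrary Lebesgue density $q$, and $\mathbb Q(Z)\ge\epsilon$, where $Z=\{p=0\}$.

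Under the alternative, $\mathbb Q(Z)$ is the mass of the part of $\mathbb Q$ that is singular to $\mathbb P$. Some condition on $\mathbb Q$ is needed: the uniform measure on a very large random sample from $\mathbb P$ is singular, yet it cannot be told apart from $\mathbb P$.

### 2.2. Three Classes of Tests

A *bandwidth* is a number $h\in\{1,\frac12,\frac14,\dots\}$, and an *$h$-cell* is a half-open dyadic cube of side $h$. The histogram kernel $k_h(x,x')$ equals one if $x$ and $x'$ share an $h$-cell, and zero otherwise. The unnormalised empirical embedding of the source takes the values

$$N_h(y)=\Big\langle\sum_{j=1}^n k_h(x_j,\cdot),\,k_h(y,\cdot)\Big\rangle=\sum_{j=1}^n k_h(x_j,y).$$

Thus $N_h(y)=0$ exactly when $k_h(y,\cdot)$ is orthogonal to the whole source sample. We consider three nested classes:

- $\mathcal T_0$: tests that reject when $O_h=\#\{i:N_h(y_i)=0\}$ exceeds a threshold.
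- $\mathcal T_1$: randomised tests based on $(N_h(y_i))_{i\le m}$ and $(k_h(y_i,y_{i'}))_{i,i'\le m}$ for a single $h$.
- $\mathcal T_2$: all randomised tests.

In the first two classes the bandwidth, and in the first also the threshold, is non-random but may depend on all parameters of the problem.

Fix $\alpha\in(0,1/4]$. Let $\epsilon_i^*$ be the infimum of those $\epsilon\in(0,1]$ for which some test in $\mathcal T_i$ has error probability at most $\alpha$ throughout $H_0(b)$ and $H_1(\epsilon)$. If there is no such $\epsilon$, put $\epsilon_i^*=1$.

### 2.3. The Rates

Define

$$\rho=b\,n^{-s/(s+d)},\qquad \ell=\log\big(e+\min\{n,m\rho\}\big),$$

$$\kappa_0=0,\qquad\kappa_1=\frac{s}{s+d},\qquad\kappa_2=\frac{s+2d}{s+d},\qquad \bar\epsilon_i=\min\Big\{1,\frac1m+\rho\,\ell^{-\kappa_i}\Big\}.$$

**Theorem 2.1** (Proof in Supp. A–C). *There is $\Lambda_0=\Lambda_0(s,d)$ such that for every $\Lambda\ge\Lambda_0$ there are $c,C>0$, depending only on $s,d,\Lambda,\alpha$, with*

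$$c\,\bar\epsilon_i\le\epsilon_i^*\le C\,\bar\epsilon_i\qquad\text{for } i=0,1,2,\ \text{all } n,m\ge1\text{ and all }b\ge2.$$

*The lower bound for $i=2$ remains true if both hypotheses are restricted to pairs with $p\in\mathcal C^s(\Lambda)$ and $q\in\mathcal C^s(b\Lambda)$.*

The condition $\Lambda\ge\Lambda_0$ ensures that the class contains densities that vanish on half of the cube.

If $\rho\le1$, the theorem gives $\epsilon_0^*/\epsilon_2^*\asymp\ell^{\kappa_2}$. In this range, counting orthogonal points is therefore rate optimal exactly when $\min\{n,m\rho\}$ stays bounded.

Letting $b\to\infty$ shows why the bound on the derivative is needed. No test that is valid for all pairs $\mathbb Q\ll\mathbb P$ uniformly detects a singular mass below a fixed constant, whatever the sample sizes.

## 3. Tests

### 3.1. Counting Orthogonal Points

Under the null,

$$\mathbb E\,O_h=m\sum_I\mathbb Q(I)(1-\mathbb P(I))^n\le\frac{mb\,h^{-d}}{n},\tag{1}$$

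where the sum runs over the $h$-cells. Under the alternative, a cell that meets $Z$ in positive measure has source mass $O(h^{s+d})$. It is thus likely to be empty when $nh^{s+d}$ is small. Balancing the two requirements gives the rate $1/m+\rho$ (Supp. B.1).

### 3.2. One Bandwidth

The bound (1) uses only that $t(1-t)^n$ is small for all $t\in[0,1]$, and the power uses only that $(1-t)^n$ is close to one near zero. Other polynomials do better. For even $L\ge2$, let $T_L$ be the Chebyshev polynomial and put

$$F(t)=\frac{1-T_L(1-2t)}{2L^2t},\qquad\text{so that}\quad F(\sin^2\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2 .$$

This is Fejér's kernel. It satisfies

$$\max\{0,1-2L^2t\}\le F(t)\le1\ \text{ on }[0,1],\qquad tF(t)\le L^{-2}\ \text{ on }[0,\infty).\tag{2}$$

We apply $F$ to cell masses measured in units of order $L/n$. For $F$ to be close to one on a hole we need $h^{s+d}\lesssim1/(nL)$. With $L\asymp\ell$ this leads to the exponent $\kappa_1$.

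### 3.3. Many Bandwidths

The optimal test starts from larger cells, with $h^{s+d}\asymp L/n$, and looks inside them. For a point $x$, let $u_j$ be a rescaled average density of $\mathbb P$ on the $2^{-j}h$-cell containing $x$. Put $\Delta_0=u_0$ and $\Delta_j=u_j-u_{j-1}$.

We would like to estimate $F(u_K)$ at a large depth $K$, but the variance is too high. In our bounds each factor $\Delta_j$ in a monomial costs $2^{jd}$. Accordingly, for a polynomial $\Phi(\Delta_0,\dots,\Delta_K)$, let $\|\Phi\|$ be the number obtained by replacing every coefficient by its absolute value and every $\Delta_j$ by $2^{jd}$.

For smooth densities the increments decay geometrically, so expensive monomials can be dropped. For rough null distributions this truncation is inaccurate, and we subtract a penalty that outweighs it. The result is the following lemma.

**Lemma 3.1** (Proof in Supp. B.2). *Let $\sigma\in(0,1]$. There are integers $K_0\ge1$ and $C_2\ge6$, depending only on $\sigma$ and $d$, with the following property. For every even $L\ge2$ and $K=K_0L$ there is a polynomial $\Phi(\Delta_0,\dots,\Delta_K)$ such that, with $u=\sum_j\Delta_j$:*

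*(i) $\deg\Phi\le C_2L$ and $\|\Phi\|\le C_2^L$.*

*(ii) If $|\Delta_j|\le2^{jd}$ for all $j$ and $u\ge0$, then $u\,\Phi\le2L^{-2}$.*

*(iii) If $|\Delta_j|\le2^{-\sigma j}$ for all $j$ and $0\le u\le1$, then $\Phi\ge-2\cdot8^{-L}$. If moreover $u\le2^{-\sigma K}$, then $\Phi\ge7/8$.*

The condition in (ii) holds for every measure as soon as $u_0\le1$. This is why the level of the test requires no smoothness.

### 3.4. A Generic Test

Both polynomials are used in the same way. We split the source sample into three parts. The first two give sets $S$ and $S'$, each a union of cells that contain few points. The third gives an unbiased estimate $\hat\Phi(x)$ of the polynomial. For a suitable $m'\le m$, put

$$V(x)=L^{-2}+\mathbf 1_{S'}(x)\hat\Phi(x),\qquad T=\sum_{i=1}^{m'}\mathbf 1_S(y_i)V(y_i).\tag{3}$$

We reject if $T$ is large, or if two of $y_1,\dots,y_{m'}$ share a cell of $S$.

The second rule deals with targets that concentrate on a few cells. The term $L^{-2}$ makes the mean of $V$ positive everywhere under the alternative. Target mass in sparse regions then adds to the mean of $T$ whenever it adds to the variance, so $q$ needs no regularity.

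## 4. Lower Bounds

### 4.1. Hiding a Hole

We start from two laws $\mu_0,\mu_1$ on $[0,1]$ with $L$ equal moments. The first stays above $1/(2L^2)$, while the second has an atom at zero.

In each of many cells we give the source two bumps in random order, with weights drawn from $\mu_0$ and $\mu_1$. Two further bumps keep the mass of the cell fixed. The target sits on the $\mu_0$-bump under the null, and on the $\mu_1$-bump under the alternative.

The source sample has the same law in both cases. A cell carries information only if it contains a target point and more than $L$ source points. With $L$ slightly above $\ell$, it is unlikely that any cell does. This gives the exponent $\kappa_2$ (Supp. C.2).

Tests in $\mathcal T_1$ can be misled further, because they do not see where the cells lie. Cells of different masses may then be taken from separate wide plateaus of the source density, at almost no cost in smoothness (Supp. C.4).

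### 4.2. A Short Note on the Sum Rule

One might hope to replace the assumption $\mathbb Q\le b\,\mathbb P$ in the sum rule by an error bound computed from the data. The lower bound limits this.

Give each point a label in $\{0,1\}$, with the same conditional law under source and target. Use the kernel $l(v,v')=\mathbf 1\{v=v'\}$ on the labels. The risk $\mathcal E[\hat m]$ of Grünewälder et al. (2013, Sec. 4.1) is then the squared RKHS distance between an estimate $\hat m$ and the embedding of the target label distribution.

**Corollary 4.1** (Proof in Supp. C.6). *Let $\Lambda\ge\Lambda_0$ and $b\ge2$. Let $\hat m$ and $\hat{\mathcal E}$ be computed from $n$ labelled source points and $m$ unlabelled target points. Suppose that $\Pr(\mathcal E[\hat m]\le\hat{\mathcal E})\ge0.9$ for all $p\in\mathcal C^s(\Lambda)$, all $q\in\mathcal C^s(b\Lambda)$ and all conditional laws. Then there is such a pair with $\mathbb Q\le b\,\mathbb P$, and with all labels zero, for which*

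$$\Pr\big(\hat{\mathcal E}\ge c\,\bar\epsilon_2^{\,2}\big)\ge0.15,$$

*where $c=c(s,d,\Lambda)>0$.*

For $m=n$, fixed $b$ and $s<d$, this is polynomially larger than $1/n$. An error of order $1/n$ therefore cannot always be certified from the data, even when the assumption holds and the conditional expectation is constant.

## 5. Conclusion

The orthogonality diagnostic can be made into a valid test of a bounded change of measure. Against Hölder alternatives, and for $\rho\le1$, it can be improved by a factor of order $\ell^{(s+2d)/(s+d)}$ and by no more. The single-bandwidth tests in $\mathcal T_1$ achieve only part of this gain.

Our tests use $s$ and $\Lambda$ for tuning, although their level does not depend on these values being correct. We have not treated adaptation, and the constants are not optimised. The results for $\mathcal T_0$ and $\mathcal T_1$ are proved for histogram kernels only.

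---

# SUPPLEMENTARY

## A. Section 2: Testing a Change of Measure – Supplementary Results

Constants $c,C$, and those implicit in $\asymp$, depend only on $s,d,\Lambda,\alpha$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $m$, $b$ and the test under consideration. We put $\sigma=\min\{s,1\}$ and write $[f]_\sigma$ for the $\sigma$-Hölder constant of $f$ in the maximum norm.

It suffices to prove Theorem 2.1 for $n\ge n_0$, where $n_0$ is a constant. Indeed, for $n\le n_0$ each $\bar\epsilon_i$ is bounded below by a positive constant. Moreover $1\ge\epsilon_0^*\ge\epsilon_1^*\ge\epsilon_2^*$, and $\epsilon_2^*$ is non-increasing in $n$. The last statement also holds for the restricted hypotheses.

**Lemma A.1.** *There is $C_1=C_1(s,d)\ge1$ with the following property. Let $p\in\mathcal C^s(\Lambda)$, let $I=x_0+h[0,1)^d$ be a cell, and put $f(t)=h^dp(x_0+ht)$ on $[0,1]^d$. Then:*

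*(a) $\|f\|_\infty+[f]_\sigma\le C_1(\mathbb P(I)+\Lambda h^{s+d})$.*

*(b) If $I\cap Z$ has positive Lebesgue measure, then $\mathbb P(I)\le C_1\Lambda h^{s+d}$.*

*Proof.* The derivatives of $f$ of order $r$ have Hölder constant at most $\eta=\Lambda h^{s+d}$. If $f_0$ is the Taylor polynomial of degree $r$ at any point of the cube, then $\|f-f_0\|_\infty+[f-f_0]_\sigma\le C\eta$, with $C=C(s,d)$.

**(a)** Since $f\ge0$ and $\int f=\mathbb P(I)$, we have $\|f_0\|_{L^1}\le\mathbb P(I)+C\eta$. The claim follows from the equivalence of norms on polynomials of degree at most $r$.

**(b)** The interior points at which a $C^1$ function vanishes but its gradient does not form a hypersurface, and hence a null set. Apply this to $p$ and to its derivatives of order below $r$. It follows that all derivatives up to order $r$ vanish almost everywhere on $Z$. Expanding at such a point gives $f_0=0$. □

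Under $H_1(\epsilon)$ the target has a density, so (b) applies to the cell of $\mathbb Q$-almost every point of $Z$.

## B. Section 3: Tests – Proofs

### B.1. The Upper Bound for $\mathcal T_0$

Let $h$ be the largest bandwidth with $C_1\Lambda nh^{s+d}\le\alpha/4$. Reject when $O_h>t$, where $t=mb\,h^{-d}/(\alpha n)\le Cm\rho$. By (1) and Markov's inequality, the level is at most $\alpha$.

Under $H_1(\epsilon)$, let $N_Z$ be the number of target points in $Z$. Given the target sample, each of these shares its cell with a source point with probability at most $\alpha/4$, by Lemma A.1(b). Markov's inequality gives $O_h\ge N_Z/2$ with probability at least $1-\alpha/2$.

By Chebyshev's inequality, $N_Z\ge m\epsilon/2$ with probability at least $1-4/(m\epsilon)$. The power is therefore at least $1-\alpha$ once $m\epsilon>4t+8/\alpha$. □

### B.2. Proof of Lemma 3.1

**(a) Properties of $F$.** The trigonometric formula gives $F(0)=1$ and $0\le F\le1$ on $[0,1]$. A. A. Markov's inequality states that a polynomial of degree at most $L$ that is bounded by one on $[0,1]$ has derivative bounded by $2L^2$ there. Since $L$ is even, $T_L\ge-1$ on $\mathbb R$. These facts prove (2).

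The roots of $T_L(1-2t)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_L(3)\le6^L$. If $\bar F$ denotes $F$ with coefficients replaced by their absolute values, then

$$\bar F(t)\le(6t)^L\qquad\text{for }t\ge1.\tag{4}$$

**(b) Truncation.** Let $\gamma=2^{\sigma/4}$ and $\Gamma=\sum_{j\ge0}\gamma^{-j}$. Choose $K_0$ with $\gamma^{K_0}\ge48\Gamma^2$. Expand in an auxiliary variable $z$,

$$F\Big(\sum_{j=0}^K\Delta_jz^j\Big)=\sum_{k\ge0}\Pi_k(\Delta)z^k,\qquad\text{and put}\quad\Pi=\sum_{k\le K}\Pi_k .$$

Every monomial $\Delta_{j_1}\cdots\Delta_{j_v}$ of $\Pi_k$ has $j_1+\dots+j_v=k$. Let $c_k$ be the sum of the absolute coefficients of $\Pi_k$. By (4), $\sum_kc_k2^{-k}\le\bar F(2)\le12^L$. Hence

$$\|\Pi\|=\sum_{k\le K}c_k2^{kd}\le12^L2^{K(d+1)}.\tag{5}$$

Call $\Delta$ *regular* if $|\Delta_j|\le\gamma^{-2j}$ for all $j$. In that case $\sum_k|\Pi_k(\Delta)|\gamma^k\le\bar F(\Gamma)\le(6\Gamma)^L$. Since $\sum_k\Pi_k=F(u)$, we obtain

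$$|\Pi(\Delta)-F(u)|\le\gamma^{-K}(6\Gamma)^L\le(8\Gamma)^{-L}\qquad\text{for regular }\Delta.\tag{6}$$

**(c) The penalty.** Choose an integer $K_1\ge K_0$ with $\gamma^{2K_1}\ge12\cdot2^{K_0(d+1)}$. With $K'=K_1L$, define

$$R=\sum_{j=1}^K(\gamma^{3j}\Delta_j)^{2\lceil K'/j\rceil},\qquad\Phi=\Pi-R.$$

The degree of $\Phi$ is at most $2K'$. Since $j\lceil K'/j\rceil\le2K'$ for $j\le K$, we have $\|R\|\le K(\gamma^32^d)^{4K'}$. Together with (5), this proves (i).

**(d) Proof of (ii).** If $\Delta$ is regular, then $u\le\Gamma$. As $R\ge0$, equations (2) and (6) give

$$u\Phi\le L^{-2}+\Gamma(8\Gamma)^{-L}\le2L^{-2}.$$

Otherwise $|\Delta_j|>\gamma^{-2j}$ for some $j$, and $j\ge1$ because $|\Delta_0|\le1$. The $j$-th term of $R$ is then at least $\gamma^{2K'}\ge\|\Pi\|\ge\Pi(\Delta)$. Thus $\Phi\le0$.

**(e) Proof of (iii).** Here $|\Delta_j|\le\gamma^{-4j}$, so $\Delta$ is regular and

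$$R\le K\gamma^{-2K'}\le K2^{-K}12^{-L}\le8^{-L}.$$

By (6), $\Phi\ge F(u)-2\cdot8^{-L}$, and $F(u)\ge0$. If also $u\le\gamma^{-4K}\le48^{-L}$, then (2) gives $F(u)\ge1-8^{-L}$. In that case $\Phi\ge1-3\cdot8^{-L}\ge7/8$. □

### B.3. The Upper Bounds for $\mathcal T_1$ and $\mathcal T_2$

We treat $i=1$ and $i=2$ together. We may assume $\rho\le\log^2(e+n)$, since otherwise $\bar\epsilon_i=1$.

**(a) Parameters.** Put

$$B=4C_1,\qquad C_3=4^{C_2+1}C_2^2,\qquad\zeta=\frac{d}{3(s+d)},\qquad m'=\min\{m,\lceil n^\zeta/\rho\rceil\}.$$

For large $n$ we have $\min\{m\rho,n^\zeta\}\le m'\rho\le\min\{m\rho,2n^\zeta\}$. Let $L$ be the largest even integer $L\ge2$ with $L^4C_3^L\le m'\rho$, or $L=2$ if there is none. In the latter case $m'=m$ for large $n$. In both cases

$$L\asymp\ell,\qquad\frac{L^2C_3^L}{m'}\le\rho L^{-2}+\frac{4C_3^2}{m}.\tag{7}$$

Choose an integer $M_0$ with $M_0/3\ge2C_2+2\log(8C_2)$ and $e^{-M_0/4}\le\alpha/8$. Put

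$$D=C_2L,\qquad M=M_0L,\qquad\nu=\frac{n}{2(D+2M)}.$$

For $i=2$, take $\Phi$ and $K$ from Lemma 3.1 and let $\delta=1$. For $i=1$, take $K=0$, $\Phi=F(\Delta_0)$ and $\delta=L^{-2}$. By (2) and (4), this second polynomial also satisfies (i) and (ii).

Let $h$ be the largest bandwidth with $16C_1\nu\Lambda h^{s+d}\le\delta$. Then $h^{s+d}\asymp\delta L/n$, and therefore

$$\tau:=\frac{b\,h^{-d}}{\nu L^2}\asymp\rho L^{-\kappa_i}.\tag{8}$$

Finally, put $\omega=m'\tau+L^2C_3^L$ and $t=64B/\alpha$.

**(b) The test.** Cut $D+2M$ consecutive batches from the source sample, with independent Poisson$(\nu)$ sizes. If the sizes sum to more than $n$, accept. This has probability at most $2/n$, so up to an error $o(1)$ we may treat the batches as independent Poisson processes with intensity $\nu\mathbb P$.

Let $S$ be the union of the $h$-cells that receive at most $M/4$ points from the first $M$ batches. Define $S'$ in the same way from the next $M$ batches.

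Write $\lambda_I=\nu\mathbb P(I)$, and call $I$ *light* if $\lambda_I\le1$ and *heavy* otherwise. A cell belongs to $S$ with probability $\theta(\lambda_I)$, where $\theta(\lambda)=\Pr(\mathrm{Poisson}(M\lambda)\le M/4)$. The same holds for $S'$. Chernoff's bound with exponents $-1$ and $1$ gives

$$\theta(\lambda)\le e^{-M\lambda/3}\ \ (\lambda\ge1),\qquad1-\theta(\lambda)\le e^{-M/8}\le\alpha/8\ \ (\lambda\le1/16).\tag{9}$$

In particular, $\lambda\theta(\lambda)\le1$ and $\lambda^2\theta(\lambda)\le1$ for all $\lambda\ge0$.

Let $I_j(x)$ be the $2^{-j}h$-cell containing $x$. Put $u_j(x)=\nu2^{jd}\mathbb P(I_j(x))/B$, and define the increments $\Delta_j(x)$ as in Section 3.3. Each of the last $D$ batches gives an unbiased estimate of $\Delta_j(x)$, obtained by replacing $\nu\mathbb P$ with the counting measure of the batch.

Fix an order of the factors in each monomial of $\Phi$, and estimate the $v$-th factor from the $v$-th of these batches. This defines $\hat\Phi(x)$, with $\mathbb E\hat\Phi(x)=\Phi(\Delta(x))$.

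Define $V$ and $T$ by (3). Say that a *collision* occurs if two of $y_1,\dots,y_{m'}$ lie in the same cell of $S$. The test rejects if there is a collision or if $T>t\omega$.

For $i=1$, the test uses only the target kernel matrix and the batchwise counts in cells that contain target points. Given the total counts $N_h(y_j)$, the indices of the source points in these cells are uniformly random disjoint sets of known sizes, whatever $\mathbb P$ is. The batchwise counts can thus be simulated, and a test in $\mathcal T_1$ has the same error probabilities.

**(c) Bounds that hold for every $\mathbb P$.** Let $x\in I$. An estimate of $\Delta_j(x)$ is bounded in absolute value by $2^{jd}$ times a Poisson$(\lambda_I)$ count. Its $L^2$ norm is therefore at most $2^{jd}(1+\lambda_I)$. By independence of the batches and Minkowski's inequality,

$$\mathbb E\big[\mathbf 1_{S'}(x)\hat\Phi(x)^2\big]\le\theta(\lambda_I)\,C_2^{2L}(1+\lambda_I)^{2D}.$$

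On light cells this is at most $C_2^{2L}4^D$. On heavy cells, by (9) and the choice of $M_0$, it is at most $C_2^{2L}e^{-\lambda_I(M/3-2D)}\le64^{-L}$. Writing $\bar V=\mathbb EV$, we conclude that

$$\mathbb EV(x)^2\le C_3^L\ \text{ everywhere},\qquad|\bar V(x)-L^{-2}|\le8^{-L}\ \text{ on heavy cells}.\tag{10}$$

On a light cell, $0\le u_j\le2^{jd}u_0\le2^{jd}$, so property (ii) applies. The cell has $2^{Kd}$ subcells of depth $K$. On each of them $\Delta$ is constant and the source mass is $B2^{-Kd}u_K/\nu$. Hence

$$\int_I\Phi(\Delta)_+\,d\mathbb P\le\frac{2B}{\nu L^2}.$$

Combining this with (10) and $\lambda\theta(\lambda)\le1$ gives, for every cell,

$$\theta(\lambda_I)\int_I\bar V_+\,d\mathbb P\le\frac{4B}{\nu L^2}.\tag{11}$$

**(d) Bounds for $p\in\mathcal C^s(\Lambda)$.** By Lemma A.1(b), almost every $x\in Z$ lies in a cell with $\lambda_I\le\delta/16$. We claim that $\Phi(\Delta(x))\ge7/8$ at these points, and that $\Phi(\Delta)\ge-2\cdot8^{-L}$ on all light cells.

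For $i=1$ both claims follow from (2), because $u_0\le\lambda_I$.

For $i=2$, Lemma A.1(a) shows that on a light cell the function $\tilde f=\nu f/B$ satisfies $\|\tilde f\|_\infty+[\tilde f]_\sigma\le1/2$. The $u_j(x)$ are averages of $\tilde f$ over nested cubes of side $2^{-j}$. Hence $|\Delta_j|\le2^{-\sigma j}$ and $0\le u_K\le1$. If $p(x)=0$, then also $u_K(x)\le2^{-\sigma K}$. Both claims now follow from (iii).

With (9) and (10) we obtain

$$\bar V\ge\frac1{2L^2}\ \text{ everywhere},\qquad\bar V\ge\frac12\ \text{ almost everywhere on }Z.\tag{12}$$

**(e) Removing the dependence.** The restrictions of $V$ to different cells are independent of each other, of $S$ and of the target sample. Let $V_1,V_2,\dots$ be independent copies of $V$, independent of everything else, and put

$$\tilde T=\sum_{j\le m'}\mathbf 1_S(y_j)V_j(y_j).$$

Given $S$ and a target sample without a collision, $T$ and $\tilde T$ have the same law. The probability of rejection is therefore at most $\Pr(\text{collision})+\Pr(\tilde T>t\omega)$. The probability of acceptance is at most $\Pr(\tilde T\le t\omega)$.

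Given $S$, the summands of $\tilde T$ are i.i.d., and

$$e_S:=\mathbb E[\tilde T\mid S]=m'\int_S\bar V\,d\mathbb Q,\qquad\operatorname{Var}(\tilde T\mid S)\le m'\mathbb Q(S)\,C_3^L.\tag{13}$$

**(f) The level.** Assume $\mathbb Q\le b\,\mathbb P$. Then

$$\Pr(\text{collision})\le m'^2\sum_I\theta(\lambda_I)\mathbb Q(I)^2\le\frac{m'^2b^2h^{-d}}{\nu^2}=(m'\tau L^2)^2h^d\le CL^5n^{-\zeta}=o(1).$$

By (11), $\mathbb E(e_S)_+\le4Bm'\tau\le4B\omega$. Also $\mathbb E\,\mathbb Q(S)\le b\,h^{-d}/\nu=\tau L^2$, so the expectation of the conditional variance in (13) is at most $\omega^2$. Markov's and Chebyshev's inequalities give

$$\Pr(\tilde T>t\omega)\le\frac{8B}{t}+\frac4{t^2}\le\frac\alpha4 .$$

The level is thus at most $\alpha$ for large $n$.

**(g) The power.** Assume $H_1(\epsilon)$ with $\epsilon\ge8t\omega/m'$. By (9), $\mathbb E\,\mathbb Q(Z\setminus S)\le\alpha\,\mathbb Q(Z)/8$. Hence $\mathbb Q(Z\cap S)\ge\epsilon/2$ with probability at least $1-\alpha/4$. For such $S$, (12) gives $e_S\ge m'\epsilon/4\ge2t\omega$.

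Equation (12) also gives $m'\mathbb Q(S)\le2L^2e_S$, so the variance in (13) is at most $2\omega e_S$. Consequently

$$\Pr(\tilde T\le t\omega\mid S)\le\frac{8\omega}{e_S}\le\frac4t\le\frac\alpha4 .$$

The power is at least $1-\alpha$ for large $n$. By (7), (8) and $\kappa_i\le2$, we have $8t\omega/m'\le C(1/m+\rho\ell^{-\kappa_i})$. □

## C. Section 4: Lower Bounds – Proofs

We use Le Cam's argument in the following form. Suppose that two priors are concentrated on $H_0(b)$ and $H_1(\epsilon)$, up to probability $o(1)$. Suppose also that the induced laws of the input of a test are within $1/4$ in total variation. Then its two maximal error probabilities sum to at least $3/4-o(1)>2\alpha$.

### C.1. Building Blocks

Split $X$ into a left and a right half along the first coordinate. Fix smooth probability densities $g'$ and $g$, compactly supported in the interior of the left and the right half respectively. Fix also smooth probability densities $\phi_1,\dots,\phi_4$ with disjoint compact supports in $(0,1)^d$. Let $\phi_{I,j}$ be $\phi_j$ rescaled to a probability density on the cell $I$.

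By scaling and disjointness of supports, any sum $h^{s+d}\sum_{I,j}c_{I,j}\phi_{I,j}$ over $h$-cells with $|c_{I,j}|\le1$ has Hölder seminorm at most a constant $C(s,d)$. Let $\Lambda_0$ be one plus the sum of this constant and the seminorms of $g$ and $g'$.

**The term $1/m$.** Take $p=g$, and compare $q=g$ with $q=(1-\epsilon)g+\epsilon g'$ for $\epsilon=1/(4m)$. The laws of the data are within $1/4$ in total variation. Hence $\epsilon_2^*\ge1/(4m)$, also for the restricted hypotheses. It remains to prove $\epsilon_i^*\ge c\min\{1,\rho\ell^{-\kappa_i}\}$.

From now on, $L=\lceil\ell\rceil+3$. The next lemma is a version of the Chebyshev moment matching used by Wu and Yang (2019).

**Lemma C.1.** *There are probability measures $\mu_0,\mu_1$ on a common set of $L+2$ points in $[0,1]$, with equal moments up to order $L$, such that $\mu_0([1/(2L^2),1])=1$ and $\mu_1\{0\}\ge1/4$.*

*Proof.* Put $z_j=\frac12\big(L^{-2}+\sin^2\frac{j\pi}{2L}\big)$ for $0\le j\le L$. Lagrange interpolation gives $f(0)=\sum_jw_jf(z_j)$ for polynomials of degree at most $L$. The weight $w_j=\prod_{k\ne j}z_k/(z_k-z_j)$ has sign $(-1)^j$.

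The polynomial $T_L(1+2L^{-2}-4z)$ equals $(-1)^j$ at $z_j$. Therefore

$$\sum_j|w_j|=T_L(1+2L^{-2})\le T_L(\cosh(2/L))=\cosh2<4.$$

The measures $\sum_jw_j^+\delta_{z_j}$ and $\delta_0+\sum_jw_j^-\delta_{z_j}$ have equal moments of orders $0,\dots,L$, and their common mass is at most $4$. Normalising them gives $\mu_0$ and $\mu_1$. □

**Lemma C.2.** *Consider $J$ disjoint blocks, each with source mass $w$ and target mass $a/J$. If $nw\le L/e^2$ and $a\le\rho$, then the probability that some block contains both a target point and more than $L$ source points is at most $e^{-3}$.*

*Proof.* A block contains more than $L$ source points with probability at most

$$\frac{(nw)^{L+1}}{(L+1)!}\le\frac{nw}{L+1}\Big(\frac{enw}{L}\Big)^L\le\min\{1,nw\}e^{-L}.$$

Independently, it contains a target point with probability at most $\min\{1,ma/J\}$. Since $Jw\le1$, a union bound gives $\min\{n,ma\}e^{-L}\le e^{-3}$. □

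### C.2. The Lower Bound for $\mathcal T_2$

**(a) The priors.** Let $h$ be the largest bandwidth with $nh^{s+d}\le L/e^2$. The left half consists of $J=h^{-d}/2$ cells, and $J\to\infty$. Put $w=h^{s+d}$ and

$$a=\min\Big\{1,\frac{bJw}{4L^2}\Big\}\asymp\min\{1,\rho\ell^{-\kappa_2}\}.$$

Note that $a\le\rho$ and $Jw\le1/2$. With sums over the cells of the left half, define

$$p=(1-Jw)g+\frac w2\sum_I\big[U_I\phi_{I,1}+(1-U_I)\phi_{I,2}+U_I'\phi_{I,3}+(1-U_I')\phi_{I,4}\big],$$

$$q=(1-a)g+\frac aJ\sum_I\big[\xi_I\phi_{I,1}+(1-\xi_I)\phi_{I,3}\big].$$

Under prior $v\in\{0,1\}$ the triples $(\xi_I,U_I,U_I')$ are independent, and $\xi_I$ is a fair coin. The pair $(U_I,U_I')$ has law $\mu_v\otimes\mu_{1-v}$ if $\xi_I=1$, and law $\mu_{1-v}\otimes\mu_v$ if $\xi_I=0$. Always $p\in\mathcal C^s(\Lambda_0)$, and $q\in\mathcal C^s(b\Lambda_0)$ because $a/J\le bw$.

**(b) The hypotheses.** Under prior $0$, every bump used by $q$ has source mass at least $w/(4L^2)\ge a/(bJ)$. On the right half, $1-a\le b(1-Jw)$ because $b\ge2$. Thus $q\le bp$.

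Under prior $1$, the bumps used by $q$ have source mass zero independently, each with probability at least $1/4$. Thus $\mathbb Q(Z)\ge a/8$ with probability $1-o(1)$.

**(c) The distance.** Condition on the sample points in the right half and on the cell of every other point. Cell masses are not random, so this information has the same law under both priors and is independent of the triples. Conditionally, the positions of points in different cells are independent.

In a cell without target points, the conditional law depends only on the marginal law of $(U_I,U_I')$. This is $\frac12(\mu_0\otimes\mu_1+\mu_1\otimes\mu_0)$ under both priors.

In a cell with at most $L$ source points, fix $\xi_I$. The joint density of the positions is a polynomial of degree at most $L$ in each of $U_I$ and $U_I'$. By Lemma C.1, its expectation is the same under both priors.

The conditional laws thus agree outside the event in Lemma C.2, and the total variation distance is at most $e^{-3}$. Hence $\epsilon_2^*\ge a/8$, also for the restricted hypotheses. □

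### C.3. Holes Below the Bandwidth

The following construction handles large bandwidths in both remaining proofs. For a bandwidth $h_1\le1/2$, let $\psi_j$ be the average of $\phi_{I,j}$ over the $h_1$-cells of the left half. With $a_1=\min\{1,bh_1^s/2\}$, put

$$p=\Big(1-\frac{h_1^s}2\Big)g+\frac{h_1^s}2\psi_1,\qquad q_0=(1-a_1)g+a_1\psi_1,\qquad q_1=(1-a_1)g+a_1\psi_2.\tag{14}$$

Then $(p,q_0)$ lies in $H_0(b)$ and $(p,q_1)$ lies in $H_1(a_1)$. The two targets give the same mass to every $h_1$-cell. A test in $\mathcal T_1$ with bandwidth $h\ge h_1$ therefore has the same rejection probability for both pairs.

### C.4. The Lower Bound for $\mathcal T_1$

Let $h_1$ be the largest bandwidth with $2L^2nh_1^{s+d}\le L/e^2$. Then $bh_1^s\asymp\rho\ell^{-\kappa_1}$. By C.3 we may assume that the test has bandwidth $h<h_1$. Put

$$A=2L^2h_1^s,\qquad w=Ah^d,\qquad J=h^{-d}/32,\qquad a=\min\{1,bh_1^s/32\}.$$

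Then $nw\le L/e^2$ and $a\le\rho$. For large $n$, $J$ is an integer.

**(a) A source with plateaus.** For each of the $L+2$ points $z$ of Lemma C.1, take an interval $E_z$ of length

$$\tfrac1{16}\Big(\mu_0\{z\}+\mu_1\{z\}+\tfrac1{L+2}\Big).$$

Take one further interval $E_*$ of length $1/32$. The total length is $7/32$. The intervals therefore fit into $(0,1/2)$ at distance at least $1/(4L+16)$ from each other and from the endpoints.

Interpolating smoothly across the gaps gives a function $0\le\psi\le A$, supported in $(0,1/2)$, that equals $Az$ on $E_z$ and $A$ on $E_*$. Its Hölder seminorm is at most $CAL^{r+1}=o(1)$. Regard $\psi$ as a function of the first coordinate and set

$$p=\Big(1-\int\psi\Big)g+\psi.$$

For large $n$, $p\in\mathcal C^s(\Lambda_0)$ and $Jw\le\int\psi\le1/2$. Since $hL=o(1)$, the slab over $E_z$ contains at least

$$\tfrac12|E_z|h^{-d}=J\Big(\mu_0\{z\}+\mu_1\{z\}+\tfrac1{L+2}\Big)$$

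whole $h$-cells. Each of them has source mass $wz$.

**(b) The priors.** Under prior $v$, draw $U_1,\dots,U_J$ independently from $\mu_v$. Choose distinct cells $I_1,\dots,I_J$, with $I_j$ in the slab over $E_{U_j}$. By Chebyshev's inequality and a union bound, there are enough cells except with probability at most $(L+2)^2/J=o(1)$. Put

$$q=(1-a)g+\frac aJ\sum_jh^{-d}\mathbf 1_{I_j}.$$

Under prior $0$, $\mathbb P(I_j)\ge w/(2L^2)\ge a/(bJ)$, and both densities are constant on $I_j$. Together with $\int\psi\le1/2$, this gives $q\le bp$. Under prior $1$, $\mathbb Q(Z)\ge a/8$ with probability $1-o(1)$.

**(c) The distance.** The input of the test can be generated as follows.

- A source point falls in the right half according to $(1-\int\psi)g$.
- It is assigned to an abstract block $j$ with probability $w$, and is then counted in $I_j$ with probability $U_j$.
- With the remaining probability $\int\psi-Jw\ge0$, it is discarded.
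- A target point falls in the right half according to $(1-a)g$, and in block $j$, that is in $I_j$, with probability $a/J$.

This experiment is defined for all values of the $U_j$. It gives the correct law of the input whenever the cells in (b) can be chosen.

Condition on the block assignments and on the points in the right half. Their law does not depend on the $U_j$. All that remains of the input is the source count of $I_j$ for blocks that contain a target point. These counts are independent. In a block with $n_j$ source points, the count is a mixture of $\mathrm{Binomial}(n_j,U_j)$ laws, and this mixture is the same under both priors if $n_j\le L$.

By Lemma C.2, the total variation distance is at most $e^{-3}+o(1)$. Together with C.3, this gives $\epsilon_1^*\ge\min\{a_1,a/8\}\ge c\min\{1,\rho\ell^{-\kappa_1}\}$. □

### C.5. The Lower Bound for $\mathcal T_0$

Let $h_1$ be the largest bandwidth with $nh_1^{s+d}\le\eta$, for a small constant $\eta$ chosen below. Then $a_1\asymp\min\{1,\rho\}$. By C.3 we may assume $h<h_1$.

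Keep $p$ and $q_0$ from (14), and take

$$q_2=(1-a_1/2)g+(a_1/2)\psi_2.$$

The pair $(p,q_2)$ lies in $H_1(a_1/2)$.

Let $W$ be the union of the $h$-cells that contain a source point. Write $\mathbb G$ and $\Psi$ for the measures with densities $g$ and $\psi_1$. Given the source sample, $O_h$ has law $\mathrm{Binomial}(m,1-\mathbb Q(W))$. On the event

$$\mathbb G(W)\ge2\Psi(W),\tag{15}$$

we have $\int_Wq_2\ge\int_Wq_0$, so $O_h$ is stochastically smaller under the alternative than under the null. It suffices to show that (15) has probability at least $0.9$. The power of a test of level $\alpha$ is then at most $\alpha+0.1<1-\alpha$.

Put $\beta=\min\{1,nh^d\}$.

**(a) The left half.** Here $p\le Ch_1^s$, with $C$ independent of $\eta$. For large $n$ we have $h_1^s\le\eta$, and so

$$\mathbb E\Psi(W)\le Cnh^dh_1^s\le C\eta\beta .$$

For small $\eta$, Markov's inequality gives $\Psi(W)\le\beta/40$ with probability at least $0.95$.

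**(b) The right half.** Cells with $\mathbb G(I)\ge h^d/2$ carry at least half of the mass of $\mathbb G$, and $\mathbb P(I)\ge\mathbb G(I)/2$. Hence

$$\mathbb E\,\mathbb G(W)\ge\tfrac12\big(1-e^{-nh^d/4}\big)\ge\beta/10.$$

The occupancy indicators of different cells are negatively correlated, so $\operatorname{Var}\mathbb G(W)\le\|g\|_\infty h^d\,\mathbb E\,\mathbb G(W)$. By Chebyshev's inequality,

$$\Pr\big(\mathbb G(W)<\beta/20\big)\le Ch^d/\beta=C\max\{h^d,1/n\}=o(1).$$

Parts (a) and (b) give (15) with probability at least $0.9$ for large $n$. Thus $\epsilon_0^*\ge a_1/2$, which completes the proof of Theorem 2.1. □

### C.6. Proof of Corollary 4.1

Take $\alpha=1/4$. By Theorem 2.1 there is $\epsilon=c'\bar\epsilon_2$ for which no test separates the restricted hypotheses.

Define a test as follows. Give all source points the label $0$, run the procedure, and accept if and only if

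$$\|\hat m-l(0,\cdot)\|_l^2\le\hat{\mathcal E}<\epsilon^2/2.$$

For a pair in the restricted alternative, let the true label of $x$ be $\mathbf 1_Z(x)$. All source labels are then $0$ almost surely, and the target embedding is at distance $\sqrt2\,\mathbb Q(Z)\ge\sqrt2\,\epsilon$ from $l(0,\cdot)$. By the triangle inequality, acceptance implies $\mathcal E[\hat m]>\hat{\mathcal E}$. The test therefore accepts with probability at most $0.1$.

Consequently, it must reject with probability above $1/4$ for some pair in the restricted null. Give this pair the constant label $0$. The left inequality in the acceptance rule then fails with probability at most $0.1$. Hence $\hat{\mathcal E}\ge\epsilon^2/2$ with probability at least $0.15$. □
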